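# On the Exact Order of Approximation of Almost All Efficient Outcomes in Smooth Bicriterion Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two objectives of class $C^k$ in $n$ variables, $k\ge\max\{n,2\}$, on a compact set which is a countable union of $C^k$ manifolds. No convexity or nondegeneracy is assumed. Outside sets of arbitrarily small measure, the minimal value function of the Pascoletti–Serafini scalarization coincides with functions of class $C^\beta$ for every

$$\beta<\gamma(n,k):=2+\frac{(k-2)(k-n)}{n(k-2)+1}.$$

For $n\ge2$ the number $\gamma(n,k)$ cannot be increased, even if the efficient outcomes form a connected set. For each fixed problem, interpolating $m$ randomly shifted equidistant scalar problems gives an error of at most $m^{-\beta}$ at a random reference point, with probability tending to one. For $n\ge 2$, no method based on these scalar problems attains an order above $\gamma(n,k)$ for all problems. For convex objectives on a polytope we obtain the order $\min\{k-1,k-n+2\}$ at almost every reference point.

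**Key words.** Bicriterion vector optimization, approximation of the efficient outcomes, minimal value function, Morse–Sard theorem, Lusin property.

## 1. Motivation and Formulation of the Problem

Let $f=(f_1,f_2)$ be minimized on a non-empty compact set $Z\subseteq\mathbb R^n$, and let $E$ be the set of efficient points. For $p\in\mathbb R$ consider the scalar problem of Pascoletti and Serafini [9],

$$OP(p):\qquad M(p):=\min_{x\in Z}\max\{f_1(x)-p,\ f_2(x)+p\}.$$

Any other positive direction and transversal line of reference points reduce to this form by affine changes. Helbig [5] proved that, if $f(E)$ is connected, the efficient outcomes are exactly the points

$$(M(p)+p,\ M(p)-p) \tag{1}$$

with $p$ in a compact interval. Since $M$ is Lipschitz continuous, he deduced that $m$ equidistant scalar problems approximate $f(E)$ with an error of order $1/m$.

For smooth objectives one expects more from the same scalar problems. How much more depends on the smoothness which $M$ inherits from $f$. The smooth structure of efficient sets has been studied under strong convexity, rank conditions or genericity; see Hamada *et al.* [4] and Lovison and Pecci [7]. Without such hypotheses $M$ may have infinitely many corners. Even shadows of $C^\infty$ convex bodies need not be of class $C^2$ (Kiselman [6]). We therefore ask what holds for *every* problem at *almost all* reference points.

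We assume throughout that

$$\left.\begin{array}{l}\text{(a) } k\ge\max\{n,2\}\text{ is an integer and } f \text{ is of class } C^k \text{ near } Z,\\ \text{(b) } Z\text{ is a countable union of } C^k\text{ submanifolds of any dimensions.}\end{array}\right\}\tag{2}$$

Every compact semialgebraic set satisfies (b). For non-integer $\beta$, let $C^\beta$ denote the usual Hölder class. We say that $M$ has *Lusin order* $\beta$ if, for each bounded interval $J$ and each $\varepsilon>0$, it coincides with a $C^\beta$ function on $J$ outside a set of measure less than $\varepsilon$.

We prove that $M$ has every Lusin order below

$$\gamma=\gamma(n,k)=2+\frac{(k-2)(k-n)}{N}=1+\frac{(k-1)^2}{N},\qquad N:=n(k-2)+1\tag{3}$$

(Theorem 3.2). For $n\ge2$ no larger number has this property (Theorem 5.2). The same number is the optimal order of approximation (Corollary 4.1 and Theorem 5.2). For $k<n$, the function $M$ can be any function with Lipschitz constant less than one (Theorem 5.3). For convex problems on a polytope, the order grows like $k-n$ instead of $k/n$ (Theorem 3.3).

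The closest earlier results known to us come from two arguments. The Morse–Sard theorem, combined with the second order differentiability of semiconcave functions almost everywhere, gives the order $2$. This is also the order of the sandwich algorithm for convex curves (Rote [10]). Replacing $f$ by Taylor polynomials on a grid, as in Yomdin's theory of semialgebraic complexity [14], leads to the order $k/n$. For $k>n\ge2$, the value (3) exceeds both. For instance, $\gamma(2,4)=14/5$, while both arguments give $2$.

Unlike Helbig's estimate, our estimates have exceptional sets and their constants are not explicit. We do not decide the endpoint $\beta=\gamma$, and we do not claim that the order for convex problems is optimal.

We use the maximum norm and write $\lesssim$ for an inequality up to a constant independent of the points and scales in question. The following classical facts are needed.

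**(T1)** (Morse [8].) The critical values of a real $C^s$ function on a $d$-dimensional manifold form a null set if $s\ge\max\{d,1\}$.

**(T2)** (Whitney [12]; see [11], Chapter VI.) Let $P_w$, $w\in K$, be polynomials of degree at most $s$ with bounded coefficients, where $K$ is compact. Suppose that, on the ball of radius $\rho=|w-\tilde w|$ about $w$, the difference $P_w-P_{\tilde w}$ is uniformly $o(\rho^s)$ if $s$ is an integer, or $O(\rho^s)$ if it is not. Then the $P_w$ are the Taylor polynomials of a $C^s$ function.

**(T3)** (Remez inequality.) If a polynomial of bounded degree is bounded by $\delta$ on a fixed positive fraction of an interval of length $h$, then its $l$-th derivative is $O(\delta h^{-l})$ on that interval.

**(T4)** ([11], Chapter VI.) For compact $K$ there is a function $\delta_K$ comparable to $\operatorname{dist}(\cdot,K)$, smooth outside $K$, with $|D^l\delta_K|\lesssim\delta_K^{1-l}$. Hence $\delta_K^{k'}\in C^k$ for $k'>k$, and its derivatives up to order $k$ vanish on $K$.

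## 2. On the Solutions of the Scalar Problems

Put $\xi:=(f_1-f_2)/2$ and $\zeta:=(f_1+f_2)/2$. Then

$$M(p)=\min_{x\in Z}\big(\zeta(x)+|\xi(x)-p|\big).$$

Thus $M$ has Lipschitz constant at most one, and $\zeta\ge M\circ\xi$ on $Z$. Let $S$ be the closed set of points near which $M$ is not affine. To *shrink* a set means to replace it by a compact subset of positive measure.

LEMMA 2.1. *Each measurable subset of $S$ of positive measure can be shrunk to a set $A$ with the following property. There are $d\le n-1$, a continuous map $z:A\to\mathbb R^d$ with graph $K$, and a $C^k$ map $X$ from a neighbourhood of $K$ into one of the manifolds in (2), such that $\xi(X(s,z))=s$ and $G:=\zeta\circ X$ satisfies*

$$G(s,z)\ge M(s),\quad\text{with equality on }K.\tag{4}$$

*Proof.* Let $x$ solve $OP(p)$, where $p\in S$. If $\xi(x)\ne p$, the Lipschitz bound gives $M=\zeta(x)+|\xi(x)-\cdot\,|$ between $p$ and $\xi(x)$. Then $p$ is an endpoint of a component of $\mathbb R\setminus S$, and there are only countably many such points.

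For the remaining $t$, choose measurably $x(t)\in Z$ with $\xi(x(t))=t$ and $\zeta(x(t))=M(t)$. After shrinking, $x(\cdot)$ is continuous and takes values in one manifold. By (T1) we may assume that these values are regular points of $\xi$ on that manifold. Shrink once more, so that they lie in one chart with first coordinate $\xi$, and let $X$ be its inverse. □

A *model* consists of a compact set $A\subseteq\mathbb R$ of positive measure, a continuous map $z:A\to\mathbb R^d$ with graph $K$, a function $G\in C^k(\mathbb R^{1+d})$, and a vector function $F\in C^{k-1}(\mathbb R^{1+d})$. We require that $F=0$ on $K$ and that the components of $\nabla_zG$ are among those of $F$. After cutting off away from $K$, Lemma 2.1 gives a model with $F=\nabla_zG$.

The next lemma eliminates variables without losing derivatives. It uses the rough composition device of Kneser and Glaeser (see [1]).

LEMMA 2.2. *For each model with $d\le k-1$ there is a model $(A^*,z^*,G^*,F^*)$ with $A^*\subseteq A$ and $d^*\le d$, and a $C^1$ map $Y:\mathbb R^{1+d^*}\to\mathbb R^{1+d}$ which preserves the first coordinate and maps $K^*$ into $K$, such that*

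$$|G(Y(w))-G^*(w)|\le C|w-w_0|^k,\qquad |F(Y(w))|\le|F^*(w)|+C|w-w_0|^{k-1}\tag{5}$$

*for $w_0\in K^*$ and $w$ in any fixed bounded set. Moreover, one of the following holds.*

(I) *All derivatives of $F^*$ of order at most $k-2$ vanish on $K^*$.*

(II) *For some $j$ with $2\le k-d^*+1\le j\le k-2$, all derivatives of $F^*$ of order less than $j$ vanish on $K^*$. Furthermore, there is $\theta\in C^{k-j}(\mathbb R^{d^*})$ with $\theta(z^*(t))=t$ and $\nabla\theta(z^*(t))=0$ for $t\in A^*$.*

*Proof.* We use induction on $d$. After shrinking, either (I) holds, or $F$ has the same order of vanishing $j\in\{1,\dots,k-2\}$ at all points of $K$. In the latter event, further shrinking leads to one of two cases.

*Case 1: all $j$-th derivatives of $F$ which involve a variable $z_i$ vanish on $K$, and $\partial_s^jF_l\neq0$ on $K$ for some $l$.* The function $g=\partial_s^{j-1}F_l\in C^{k-j}$ satisfies $g=0$, $\nabla_zg=0$ and $\partial_sg\ne0$ on $K$. After shrinking, the implicit function theorem gives $\theta$ as in (II). The set $A$ consists of critical values of $\theta$, so (T1) forces $k-j<d$. Hence (II) holds with $Y$ the identity.

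*Case 2: a fixed $j$-th derivative involving, say, $z_d$ does not vanish on $K$.* Apply the implicit function theorem to the corresponding derivative of order $j-1$. After shrinking, $K$ lies in a graph $z_d=\chi(w)$, where $w=(s,z_1,\dots,z_{d-1})$ and $\chi\in C^{k-j}(\mathbb R^d)$.

Let $\bar K$ be the projection of $K$ onto the $w$-space. For $w_0\in\bar K$, let $\chi_0$ be the Taylor polynomial of $\chi$ at $w_0$ of degree $k-j$, and put $\rho=|w-w_0|$. Then $\chi-\chi_0=o(\rho^{k-j})$. Within distance $O(\rho)$ of $K$ we have $\partial_{z_d}G=O(\rho^j)$ and $\partial_{z_d}F=O(\rho^{j-1})$. Therefore

$$G(w,\chi(w))=G(w,\chi_0(w))+o(\rho^k),\qquad F(w,\chi(w))=F(w,\chi_0(w))+o(\rho^{k-1}),$$

uniformly in $w_0$. Since $\chi_0$ is a polynomial, Taylor's formula applies on the right. So the two functions on the left have polynomial expansions at the points of $\bar K$, with uniform remainders $o(\rho^k)$ and $o(\rho^{k-1})$. Comparing the expansions at two points verifies the hypothesis of (T2).

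We obtain $\bar G\in C^k$ and $\bar F\in C^{k-1}$ with these expansions. On $\bar K$ both $\bar F$ and, by the chain rule, $\nabla_z\bar G$ vanish. Thus $\bar G$ and $(\bar F,\nabla_z\bar G)$ form a model of dimension $d-1$, and (5) holds for $Y(w)=(w,\chi(w))$. Apply the induction hypothesis and compose the maps $Y$. □

For case (II) we need a version of the decomposition of Morse [8].

LEMMA 2.3. *Let $K\subseteq\mathbb R^e$ and let $s\ge0$ be an integer. Then $K$ is a countable union of sets $K'$, each contained in the image of a bi-Lipschitz $C^1$ map $\psi$ defined on a closed ball of dimension at most $e$, such that*

$$|g(\psi(v))|\le C_g|v-v_0|^i\qquad\text{whenever }\psi(v_0)\in K',$$

*for all $i\in\{0,\dots,s\}$ and all $g\in C^i(\mathbb R^e)$ vanishing on $K$.*

*Proof.* The cases $e=0$ and $s=0$ are trivial. We use induction on $e+s$. Let $K_1$ consist of the points of $K$ at which some $C^s$ function vanishing on $K$ has a non-zero gradient. Countably many open sets cover $K_1$, in each of which $K$ lies on a $C^s$ graph. There we apply the case $(e-1,s)$.

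To $K\setminus K_1$ we apply the case $(e,s-1)$. This settles $i<s$. For $i=s$, the gradient of $g$ vanishes on $K\setminus K_1$, and we integrate its bound along the segment from $v_0$ to $v$. □

We collect the information needed about the solutions in the following form.

LEMMA 2.4. *Each measurable subset of $S$ of positive measure can be shrunk to a set $A$ for which there are a bounded map $z:A\to\mathbb R^d$, $d\le n-1$, and functions $\varphi_t$, $t\in A$, locally bounded in $C^k$ uniformly in $t$, with*

$$\varphi_t(t)=M(t),\qquad \varphi_t(u)\ge M(u)-C|u-t|^k\qquad(t,u\in A).\tag{6}$$

*Moreover, one of the following holds for all $t,u\in A$ and all $\rho\le1$ with $|z(t)-z(u)|\le\rho$.*

(I) *If $|u-t|\le\rho$ and $|s-t|\le\rho$, then $|\varphi_t(s)-\varphi_u(s)|\lesssim\rho^k$ and $|\varphi_t'(s)-\varphi_u'(s)|\lesssim\rho^{k-1}$.*

(II) *For a fixed integer $\kappa$ with $1\le\kappa<d$ we have $|u-t|\lesssim\rho^\kappa$, and $|\varphi_t'(s)-\varphi_u'(s)|\lesssim\rho^{k-1}$ if $|s-t|\le\rho^\kappa$.*

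*Proof.* Apply Lemmas 2.1 and 2.2, drop the stars, and put $\varphi_t:=G(\cdot,z(t))$. Then (6) follows from (4) and (5). In case (I) we have $F=O(\rho^{k-1})$ and $\partial_sF=O(\rho^{k-2})$ within distance $\rho$ of $K$. Integration from $z(t)$ to $z(u)$ gives the assertion.

In case (II) put $\kappa:=k-j$. Apply Lemma 2.3 to $K$ with $s=k$, and choose a piece whose projection to $A$ has positive outer measure. The estimates of that lemma extend to the closure of the piece, so we may shrink $A$ to the projection of this closure.

Since $t=\theta(z(t))$, the points $(t,z(t))$ and $(u,z(u))$ have distance $O(\rho)$. Join them by the $\psi$-image $(t_\lambda,z_\lambda)$ of a segment. This path has length $O(\rho)$, and along it

$$t_\lambda-\theta(z_\lambda)=O(\rho^\kappa),\qquad\nabla\theta(z_\lambda)=O(\rho^{\kappa-1}),\qquad \partial_s^iF(t_\lambda,z_\lambda)=O(\rho^{k-1-i})\quad(i<j).$$

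The first two bounds give $t_\lambda-t=O(\rho^\kappa)$, and in particular $|u-t|\lesssim\rho^\kappa$. For $|s-t|\le\rho^\kappa$, Taylor's formula in $s$ now yields

$$|\partial_sF(s,z_\lambda)|\lesssim\sum_{i=1}^{j-1}\rho^{k-1-i}\rho^{\kappa(i-1)}+\rho^{\kappa(j-1)}\lesssim\rho^{k-2}.$$

Here $\kappa(j-1)\ge k-2$, because the two factors are positive integers with sum $k-1$. Integrating $\nabla_z\partial_sG(s,\cdot)$ along $z_\lambda$ finishes the proof. □

## 3. Smoothness of the Parametric Representation

The solution $z(t)$ may move very irregularly. We distinguish according to how often it returns to a small cube. Cubes with few returns can be counted. If two cubes have many returns in the same time intervals, their functions $\varphi_t$ nearly cross many times and must be close in $C^2$. This is an approximate form of the alternation principle of Davenport and Schinzel [3].

For $n\ge2$ fix an integer $B>2k$, and put $\eta:=\log(2k)/\log B$. For $i\in\mathbb N$ define

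$$\Delta:=B^{-iN},\qquad \ell:=B^{-i(k-1)},\qquad\tau:=B^{-i(k-n)},\qquad\sigma:=\tau^{k-2}.$$

By (3),

$$\Delta=\tau\ell^{n-1}\le\ell\le\tau,\qquad\sigma\Delta=\ell^{k-1},\qquad\sigma\Delta^2=\Delta^\gamma.\tag{7}$$

Constants may depend on $B$ but not on $i$. A *$T$-interval* is an interval $[lT,(l+1)T)$ with $l\in\mathbb Z$.

LEMMA 3.1. *Let $n\ge2$ and let $A$ be as in Lemma 2.4. To each $\Delta$-interval $I$ which meets $A$ one can assign a finite set $\mathcal P_I$ of polynomials of degree less than $k$ such that*

$$\sum_I\#\mathcal P_I\lesssim\Delta^{-1-\eta},\qquad\Big|M-\min_{P\in\mathcal P_I}P\Big|\lesssim\Delta^\gamma\quad\text{on }A\cap I.$$

*Proof.* Let $t,u\in A$ lie in an interval $I$ of length $T\le\tau$. By (6), $\varphi_t-\varphi_u$ is at most $CT^k$ at $t$ and at least $-CT^k$ at $u$. As $T^k\le\sigma T^2$, we obtain

$$|\varphi_t'-\varphi_u'|\lesssim\sigma T\ \text{ on }I\quad\Longrightarrow\quad|\varphi_t-\varphi_u|\lesssim\sigma T^2\ \text{ on }I.\tag{8}$$

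*Cells.* Put $T_0:=\tau$ in case (I) and $T_0:=\ell^\kappa$ in case (II). Then $\Delta\le T_0\le\tau$. Let $T$ be a power of $B$ in $[\Delta,T_0]$. A *cell of level $T$* is a non-empty set $\{t\in A\cap I: z(t)\in Q\}$, where $I$ is a $T$-interval and $Q$ is a half-open grid cube of side $\max\{T,\ell\}$. For $t,u$ in one cell,

$$|\varphi_t-\varphi_u|\lesssim\sigma T^2\quad\text{on }I.\tag{9}$$

For $T>\ell$ this is the first estimate of Lemma 2.4(I). For $T\le\ell$ it follows from the estimate of the derivatives, from $\ell^{k-1}=\sigma\Delta\le\sigma T$, and from (8).

Call a cell of level $T>\Delta$ *persistent* if it meets at least $2k$ of the $B$ subintervals of $I$ of length $T/B$. Start with all cells of level $T_0$. Split each non-persistent cell into its cells of level $T/B$, and stop at persistent cells and at level $\Delta$.

*Cells which reach level $\Delta$.* A non-persistent cell has at most $2kB^{n-1}$ children if $T>\ell$, and at most $2k$ children otherwise. In case (I) we start with $O(\tau^{-n})$ cells. In case (II) we start with $O(\ell^{1-n})$ cells, since the times belonging to one cube have diameter $O(\ell^\kappa)$. In both cases, (7) bounds the number of cells reaching level $\Delta$ by

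$$C\,\tau^{-1}\ell^{1-n}(2k)^{\log_B(1/\Delta)}=C\Delta^{-1-\eta}.$$

*Persistent cells.* Fix a $T$-interval $I$. Unite the persistent cells over $I$ which meet exactly the same subintervals. This gives at most $2^B$ *groups*.

Let $t,u$ belong to one group. Each of the at least $2k$ subintervals concerned contains a point of the cell of $t$. There $\varphi_t-\varphi_u\le C\sigma T^2$, by (9) and (6). It also contains a point of the cell of $u$, where $\varphi_t-\varphi_u\ge-C\sigma T^2$. By continuity, $|\varphi_t-\varphi_u|\lesssim\sigma T^2$ somewhere in each of these subintervals, and hence at $k$ points with mutual distances at least $T/B$. The $k$-th derivatives are bounded and $T^k\le\sigma T^2$. Interpolation at these $k$ points therefore gives

$$|\varphi_t'-\varphi_u'|\lesssim\sigma T,\qquad|\varphi_t''-\varphi_u''|\lesssim\sigma\qquad\text{on }I.\tag{10}$$

Fix $t_0$ in the group and put $\omega(t):=\varphi_t'(t)-\varphi_{t_0}'(t)$. For $t<u$ in the group, (6) implies

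$$[\varphi_t(u)-\varphi_t(t)]-[\varphi_u(u)-\varphi_u(t)]\ge-C(u-t)^k.$$

Subtract $\varphi_{t_0}$ from both functions and use (10). This gives $\omega(u)-\omega(t)\le C_1\sigma(u-t)$. Hence $\omega(t)-C_1\sigma t$ is non-increasing on the group, and by (10) its oscillation is $O(\sigma T)$. Its graph therefore meets only $O(T/\Delta)$ rectangles of the grid with sides $\Delta$ and $\sigma\Delta$.

If $t,u$ belong to one rectangle, (10) gives $|\varphi_t'-\varphi_u'|\lesssim\sigma\Delta$ on their $\Delta$-interval. By (8), $|\varphi_t-\varphi_u|\lesssim\sigma\Delta^2$ there. Summing over the groups, the $O(1/T)$ intervals and the levels, we get $O(\Delta^{-1}\log(1/\Delta))$ such subsets.

*Conclusion.* We have divided $A$ into $O(\Delta^{-1-\eta})$ sets. Each lies in a $\Delta$-interval $I$, on which its functions $\varphi_t$ agree up to $O(\Delta^\gamma)$. Choose one $t$ in each set and put the Taylor polynomial of $\varphi_t$ at $t$ of degree $k-1$ into $\mathcal P_I$. By (6) and $\Delta^k\le\Delta^\gamma$, this polynomial is at least $M-C\Delta^\gamma$ on $A\cap I$. On its own set it is at most $M+C\Delta^\gamma$. □

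THEOREM 3.2. *Let assumption (2) be fulfilled. Then $M$ has Lusin order $\beta$ for every $0<\beta<\gamma(n,k)$.*

*Proof.* We may assume that $\beta$ is not an integer. It suffices to show that each measurable subset of $S$ of positive measure can be shrunk to a set on which $M$ agrees with a $C^\beta$ function. Indeed, $M$ is locally affine outside $S$. By exhaustion, finitely many disjoint compact sets with this property then fill $J$ up to measure $\varepsilon$, and cut-off functions join the corresponding $C^\beta$ functions.

For $n=1$, Lemma 2.1 gives $M=G\in C^k$ on $A$. Let $n\ge2$ and let $A$ be as in Lemma 2.4. Choose $B$ so large that $(1+5\eta)\beta\le\gamma$. Write $\Delta_i$ for $\Delta$ and put $h_i:=\Delta_i^{1+5\eta}$.

The intervals $I$ with $\#\mathcal P_I>\Delta_i^{-2\eta}$ have total length $O(\Delta_i^\eta)$. In each other interval, the minimum over $\mathcal P_I$ changes its polynomial at most $k\Delta_i^{-4\eta}$ times. Let $\Omega_i$ consist of the former intervals and of the $3h_i$-neighbourhoods of all these changes and of all endpoints of the intervals $I$. Then $|\Omega_i|\lesssim\Delta_i^\eta$, which is summable.

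By the density theorem there are $i_0$ and a compact set $A'\subseteq A\setminus\bigcup_{i\ge i_0}\Omega_i$ of positive measure such that $A$ fills at least half of $[t-h,t+h]$ for $t\in A'$ and $h\le h_{i_0}$. For $t\in A'$ and $i\ge i_0$, Lemma 3.1 gives a single polynomial $P_{t,i}$ with

$$|M-P_{t,i}|\lesssim h_i^\beta\quad\text{on }A\cap[t-2h_i,t+2h_i].\tag{11}$$

We conclude by the argument of Campanato [2]. The ratio $h_i/h_{i+1}$ is constant. By (T3), the $P_{t,i_0}$ have bounded coefficients and

$$|(P_{t,i+1}-P_{t,i})^{(l)}(t)|\lesssim h_i^{\beta-l}.$$

Hence $P_{t,i}^{(l)}(t)$ converges for $l<\beta$ and is $O(h_i^{\beta-l})$ for $l>\beta$. Let $P_t$ be the polynomial of degree less than $\beta$ whose derivatives at $t$ are these limits. Then $P_t(t)=M(t)$, and $|P_t-P_{t,i}|\lesssim h_i^\beta$ on $[t-2h_i,t+2h_i]$.

If $t,u\in A'$ and $h_{i+1}<|t-u|\le h_i$, then (11) and (T3) give $|P_t-P_u|\lesssim h_i^\beta$ on $[t-h_i,t+h_i]$. By (T2), $M$ agrees on $A'$ with a $C^\beta$ function. □

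For convex problems Lemma 2.2 also yields a lower bound for $M$. We then obtain expansions which are valid in full neighbourhoods.

THEOREM 3.3. *Let assumption (2) be fulfilled, let $Z$ be a polytope, and let $f_1,f_2$ be convex on $Z$. Put $j_0:=\min\{k-1,k-n+2\}$. Then for almost every $p$ there is a polynomial $P$ of degree less than $j_0$ such that*

$$M(s)=P(s)+O(|s-p|^{j_0})\qquad(s\to p).$$

*Proof.* Suppose that the exceptional set, a Borel subset of $S$, has positive measure. The function $M$ is convex, and it is affine on a half-line issuing from any point where $|M'|=1$. So we may assume that $M'$ exists and $|M'|<1$ on this set. Apply Lemma 2.1, with the relative interiors of the faces of $Z$ as the manifolds. Put

$$\lambda:=\partial_sG,\qquad V:=(\nabla\zeta)\circ X-\lambda\,(\nabla\xi)\circ X.$$

Both are of class $C^{k-1}$. At $(t,z(t))$ we have $\lambda=M'(t)$ by (4). Since $\zeta(x)\ge M(\xi(x))\ge M(t)+\lambda(\xi(x)-t)$, the point $X(t,z(t))$ minimizes $\zeta-\lambda\xi$ on $Z$. So on $K$ the vector $V$ lies in the polyhedral cone

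$$\{v:\langle v,x-X\rangle\ge0\text{ for all }x\in Z\}.$$

This cone is the same for all $X$ in the relative interior of a face of $Z$. Shrink $A$ so that $V(K)$ lies in the relative interior of one face $\mathcal N$ of the cone. Let $\Pi$ be the orthogonal projection onto $(\operatorname{span}\mathcal N)^\perp$. Then $F:=(\nabla_zG,\Pi V)$, cut off away from $K$, defines a model.

Near $K$ we have $V-\Pi V\in\mathcal N$ and $|\lambda|<1$. For such a number $\lambda$ the function $\zeta-\lambda\xi$ is convex. Hence, for $(s,z)$ near $K$ and all $x\in Z$,

$$\zeta(x)+|\xi(x)-s|\ \ge\ \zeta(x)-\lambda(\xi(x)-s)\ \ge\ G+\langle V,x-X\rangle\ \ge\ G-C|F|,$$

where $\lambda,G,V,X,F$ are evaluated at $(s,z)$. Together with (4), this gives $|M(s)-G(s,z)|\le C|F(s,z)|$.

Now apply Lemma 2.2 and insert the point $Y(s,z^*(t))$, where $t\in A^*$. In both cases (I) and (II) we have $F^*(s,z^*(t))=O(|s-t|^{j_0})$. By (5),

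$$M(s)=G^*(s,z^*(t))+O(|s-t|^{j_0}).$$

As $G^*\in C^k$, no point of $A^*$ is exceptional. This is a contradiction. □

## 4. Approximation of the Efficient Outcomes

Let $J$ be a compact interval of positive length. If $f(E)$ is connected and not a single point, one takes the interval in (1).

ALGORITHM TO APPROXIMATE THE EFFICIENT OUTCOMES

(*Step 0*) Choose $m\in\mathbb N$, put $h:=|J|/m$, and draw $u$ uniformly from $[0,1)$.

(*Step 1*) Solve $OP(p_l)$ for all nodes $p_l=(l+u)h$, $l\in\mathbb Z$, within distance $kh$ of $J$. These are at most $m+2k+1$ problems.

(*Step 2*) For a reference point $p\in J$, let $M_m(p)$ be the value at $p$ of the polynomial of degree less than $k$ which interpolates $M$ at the $k$ nearest nodes. Report $(M_m(p)+p,M_m(p)-p)$.

The reported point has distance $|M_m(p)-M(p)|$ from the point (1).

COROLLARY 4.1. *Let assumption (2) be fulfilled.*

(a) *If $p$ is uniformly distributed on $J$ and independent of $u$, then for every $\beta<\gamma(n,k)$*

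$$\operatorname{Prob}\big(|M_m(p)-M(p)|>m^{-\beta}\big)\to0\qquad(m\to\infty).$$

(b) *Under the assumptions of Theorem 3.3, $|M_m(p)-M(p)|=O(m^{-j_0})$ for almost every $p\in J$, uniformly in $u$.*

*Proof.* (a) Choose a positive $\beta'\in(\beta,\gamma)$ and $\varepsilon>0$. By Theorem 3.2, $M$ equals a $C^{\beta'}$ function on a compact set $A\subseteq J$ with $|J\setminus A|<\varepsilon$. Given $p$, the probability that some node within distance $kh$ lies outside $A$ is at most $|[p-kh,p+kh]\setminus A|/h$. This tends to zero at each density point of $A$. If $p$ and these nodes lie in $A$, the interpolation error is $O(h^{\beta'})$, since $\beta'<k$. So the upper limit of the probability is at most $\varepsilon/|J|$.

(b) The interpolation reproduces the polynomial of Theorem 3.3, and its Lebesgue constant depends only on $k$. □

## 5. Some Examples Showing Optimality

The examples build on Whitney's construction [13] of a function which is not constant on a connected set of critical points. We add a periodic reuse of the decision space, with the period $\tau$ from Section 3.

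LEMMA 5.1. *For an integer $r\ge1$ and $0<r'<r$ there are $c>0$ and a map $H:[0,1)\to[0,1]^r$ with $|H(t)-H(u)|\ge c|t-u|^{1/r'}$.*

*Proof.* Choose an integer $B$ with $B^r\ge(2B)^{r'}$. Expand $t$ in base $B^r$, identify its digits with vectors $e_j\in\{0,\dots,B-1\}^r$, and put $H(t):=\sum_{j\ge1}2e_j(2B)^{-j}$. If $t$ and $u$ first differ in digit $j$, then $|t-u|\le B^{-r(j-1)}$ and $|H(t)-H(u)|\ge(2B)^{-j}$. □

By a *method* we mean a measurable, possibly randomized rule of the following kind. Given $m$, it chooses $m$ reference points adaptively. For each it receives a solution of the scalar problem, together with the values and all derivatives of $f$ up to order $k$ at that solution. It then returns a function $\widehat M_m$.

THEOREM 5.2. *Let $k\ge n\ge2$ and $\beta>\gamma(n,k)$. There is a family of $C^k$ problems on $Z=[0,1]^n$, whose efficient outcomes form the connected curves (1) with $p\in[0,1]$, such that the following holds.*

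(a) *For each problem of the family, $M$ agrees with any $C^\beta$ function only on a null subset of $[0,1]$.*

(b) *For each method there is a problem of the family, with a fixed choice of the returned solutions, such that for $p$ uniformly distributed on $[0,1]$*

$$\limsup_{m\to\infty}\operatorname{Prob}\big(|\widehat M_m(p)-M(p)|>m^{-\beta}\big)\ge\tfrac1{32}.$$

*Proof.* Put $r:=n-1$ and $a:=(k-n)/N$. Then $(1-a)/r=(k-1)/N\le1$. Fix $\beta'\in(\gamma,\beta)$. By (3) we can choose $k'\in(k,k+1)$ and $r'\in(0,r)$ such that

$$\beta'-2>a(k'-2),\qquad\beta'-1>\frac{(1-a)(k'-1)}{r'},\qquad\beta'>\frac{(1-a)k'}{r'}.\tag{12}$$

Let $H$ and $c$ be as in Lemma 5.1.

*Construction.* We choose $c_1=\frac12,\ \Delta_1,\ c_2,\ \Delta_2,\dots$ in this order. Each $\Delta_\nu$ is a power of $2$ which is sufficiently small in terms of the earlier choices. We put

$$\tau_\nu:=\Delta_\nu^a,\qquad\sigma_\nu:=\Delta_\nu^{\beta'-2},\qquad c_{\nu+1}:=c_\nu\min\Big\{\tfrac12,\ \tfrac c4(\Delta_\nu/\tau_\nu)^{1/r'}\Big\}.$$

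In particular we require $\Delta_\nu\le\tau_\nu/8$, $\Delta_{\nu+1}\le4^{-\nu}\Delta_\nu$ and $\sum2\sigma_\nu\Delta_\nu<1$.

The family is indexed by all sequences of sets $\Gamma_\nu$ with $2\Delta_\nu\mathbb Z\subseteq\Gamma_\nu\subseteq\Delta_\nu\mathbb Z$. Let $\pi_\nu(t)$ be the point of $\Gamma_\nu$ nearest to $t$, the smaller one in case of a tie. For $t\in[0,1]$ define

$$v(s):=\sum_\nu\sigma_\nu\operatorname{dist}(s,\Gamma_\nu)^2,\qquad P_t(s):=\sum_\nu\sigma_\nu(s-\pi_\nu(t))^2,\qquad y(t):=\sum_\nu c_\nu H\big(\{\pi_\nu(t)/\tau_\nu\}\big),$$

where $\{\cdot\}$ is the fractional part. Then $y(t)\in[0,1]^r$, $P_t\ge v$ and $P_t(t)=v(t)$. The Lipschitz constant of $v$ is less than one.

*Whitney's condition.* For $t,u\in[0,1]$ let $\rho$ be the distance between $(t,y(t))$ and $(u,y(u))$, and let $D_\nu:=|\pi_\nu(t)-\pi_\nu(u)|$. We claim that the $\Delta_\nu$ can be chosen so that always

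$$\sigma_\nu D_\nu\le2^{-\nu}\rho^{k'-1},\qquad\sigma_\nu D_\nu\Delta_\nu\le2^{-\nu}\rho^{k'}.\tag{13}$$

Let $\mu$ be the first index with $D_\mu>0$. If there is none, (13) is trivial.

If $D_\mu\ge\tau_\mu/2$, then $\rho\ge D_\mu-2\Delta_\mu\ge D_\mu/2\ge\tau_\mu/4\ge\Delta_\mu$. For small $\Delta_\mu$, the first inequality of (12) gives (13) for $\nu=\mu$.

If $D_\mu<\tau_\mu/2$, the two fractional parts differ by at least $D_\mu/\tau_\mu$. By the choice of $c_{\mu+1}$,

$$\rho\ge\tfrac c2\,c_\mu(D_\mu/\tau_\mu)^{1/r'}.$$

As $(k'-1)/r'>1$, the worst case in (13) is $D_\mu=\Delta_\mu$. For small $\Delta_\mu$ it is covered by the last two inequalities of (12).

In both cases $\rho$ has a positive lower bound depending only on the choices up to $\Delta_\mu$. Since $D_\nu\le3$, (13) holds for $\nu>\mu$ as soon as $\Delta_\nu$ is small enough. This proves the claim.

The function $P_t-P_u$ is affine. By (13), its slope has modulus at most $2\sum\sigma_\nu D_\nu\lesssim\rho^{k'-1}$. Its value at $t$ has modulus at most $\sum\sigma_\nu D_\nu(\rho+2\Delta_\nu)\lesssim\rho^{k'}$.

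*The problem.* Regard $P_t$ as a polynomial on $\mathbb R^n$ attached to the point $(t,y(t))$. This assignment extends continuously to the closure $K$ of these points, and the limit polynomials still majorize $v$. By (T2) there is $G_0\in C^{k'}$ with these Taylor polynomials. For $x=(s,y)\in Z$, expansion at a nearest point of $K$ gives $G_0(x)\ge v(s)-C\operatorname{dist}(x,K)^{k'}$.

By (T4), $G:=G_0+C'\delta_K^{k'}$ is of class $C^k$. For large $C'$ it satisfies $G(s,y)\ge v(s)$ on $Z$, with equality at $y=y(s)$. Put

$$f(s,y):=(G(s,y)+s,\ G(s,y)-s).$$

As $v$ has Lipschitz constant less than one, $M=v$ on $[0,1]$, and $f(E)$ is the curve (1). For $OP(p)$ we return the solution $(t,y(t))$, where $t$ is the point of $[0,1]$ nearest to $p$.

(a) Suppose that $v$ equals a $C^\beta$ function on a set with a density point $t\in(0,1)$. Let $I_\nu$ be the $2\Delta_\nu$-interval containing $t$. On $I_\nu$ the terms of $v$ with index below $\nu$ form a polynomial, and those with index above $\nu$ sum to $o(\Delta_\nu^{\beta'})$. The $C^\beta$ function is a polynomial up to $o(\Delta_\nu^{\beta'})$.

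Rescale $I_\nu$ to $[0,2)$ and divide by $\Delta_\nu^{\beta'}$. The $\nu$-th term becomes $\operatorname{dist}(\cdot,\mathbb Z)^2$ or $\operatorname{dist}(\cdot,2\mathbb Z)^2$. So one of these two functions is a limit in measure on $[0,2)$ of polynomials of bounded degree. By (T3) it is itself a polynomial there, which is false.

(b) Let each odd multiple $g$ of each $\Delta_\nu$ belong to $\Gamma_\nu$ according to an independent fair coin. This coin influences $v(t)$, $y(t)$ and $P_t$ only for $|t-g|<\Delta_\nu$. Hence each answer involves at most one coin of level $\nu$.

At least $1/(4\Delta_\nu)$ of the intervals $(g-\Delta_\nu,g+\Delta_\nu)$ lie in $[0,1]$. After $m_\nu:=1/(8\Delta_\nu)$ scalar problems, at least $1/(8\Delta_\nu)$ of their coins have not been involved. These coins are still fair, given the answers, the other levels and the random choices of the method.

For $|p-g|\le\Delta_\nu/4$, turning the coin at $g$ changes $v(p)$ by

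$$\sigma_\nu(\Delta_\nu^2-2\Delta_\nu|p-g|)\ge\Delta_\nu^{\beta'}/2.$$

So on a set of measure at least $1/16$, the error is at least $\Delta_\nu^{\beta'}/4$ with conditional probability at least $1/2$. For large $\nu$ we have $\Delta_\nu^{\beta'}/4>m_\nu^{-\beta}$. Thus, for $m=m_\nu$, the probability in (b) has mean at least $1/32$ over the family. By Fatou's lemma its upper limit is at least $1/32$ for some member. □

Finally we show that the restriction $k\ge n$ in (2) cannot be dropped.

THEOREM 5.3. *Let $1\le k<n$ and let $v:[0,1]\to\mathbb R$ have Lipschitz constant less than one. Then there is a $C^k$ problem on $[0,1]^n$ with connected $f(E)$ and $M=v$ on $[0,1]$.*

*Proof.* Take $k'=k+\frac12$ and apply Lemma 5.1 with $r=n$ and $r'=k'$. Attach the constant polynomials $v(t)+t$ and $v(t)-t$ to the point $H(t)$. Since $|t-u|\lesssim|H(t)-H(u)|^{k'}$, they extend to the closure $K$ of these points and satisfy (T2) with exponent $k'$.

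Extend them by (T2), and add $C\delta_K^{k'}$ with large $C$ to obtain $f_1$ and $f_2$. Every point $(v(t)+t,v(t)-t)$ is an outcome, and every outcome is componentwise at least such a point. Hence these points form $f(E)$, and $M=v$ on $[0,1]$. □
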